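# Adaptive Prescribed Performance Within a Constant Factor of the Finite-Horizon Optimum for Underwater Vehicles With Polytopic Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive prescribed performance controllers widen their error funnel when the thrusters saturate. This paper compares that widening with the amount that the mission makes unavoidable, for fully actuated vehicles with unknown nonlinear dynamics and symmetric, coupled inertia. If the attainable forces form a polytope, a model-free controller with one scalar state widens its funnel by at most a constant times the least factor needed by any input, even one computed from the exact model and the future disturbance. No feasibility condition is required. The constant depends on the horizon and the disturbance bound, but not on the reference or the requested accuracy. Horizon-independent bounds hold against bounded motions that keep a force reserve proportional to the funnel width, and without any reserve for sufficiently damped symmetric linear models with a constant nominal funnel. Conversely, if disturbances can overload the thrusters and the force set is not a polytope, no causal controller achieves a constant factor, even in station keeping from rest. Direct mismatch-driven widening is also shown to have no constant factor on a coupled two-channel vehicle.

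## I. INTRODUCTION

An autonomous underwater vehicle (AUV) may meet a wave load or a maneuver that its thrusters cannot match. Some tracking error is then physically unavoidable. The controller should not add much to it, although it knows neither the hydrodynamics nor the loads still to come.

Prescribed performance control (PPC) [2] and funnel control [3] confine the error to a chosen envelope without identifying the plant. Under input limits, a fixed envelope can be kept if the limits are large enough [4], [5]. Otherwise, one modifies the reference [6] or widens the envelope during saturation [7]–[9]. Recent designs reduce conservatism by modifying the envelope in both directions [10] or by using spare authority to speed up its recovery [11].

The starting point of this paper is the design of Gkesoulis et al. [1] for coupled AUV dynamics. It drives each funnel with the mismatch between requested and applied input. Under a sufficient feasibility condition, it gives a degradation bound that is linear in this mismatch. The aim stated in [1] is to relax the specification only when necessary, and then toward what is achievable. The mismatch, however, is produced by the controller itself, so the bound does not show whether another input could have done much better. To our knowledge, no PPC or funnel design has been proved to stay within a constant factor of the best performance achievable on the given mission.

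Comparisons with an input that knows the future are studied in competitive control, mainly for known linear plants with quadratic costs [12]. The closest result to ours is due to Rote [13]. A pursuer who sees an equally fast evader with bounded error loses it under a Euclidean speed limit, but can stay at a bounded distance under a polyhedral one. Related bounds hold for piecewise constant subgradient flows [14], polyhedral Skorokhod maps [15], and stop operators [16]. These results concern first-order dynamics. An AUV is of second order, its inertia is unknown and depends on the configuration, and the forces on it change when it departs from the optimal motion.

We treat this case by adapting the graded maximum of projections used in the stop-operator literature [16] to the vehicle's energy metric. The contributions, all for symmetric inertia, are as follows.

- For polytopic force sets, a model-free controller widens its funnel optimally up to a constant factor on each finite horizon, whether or not the mission is feasible (Theorem 1(i)).
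- The factor is uniform in time against bounded motions with a reserve proportional to the funnel width (Theorem 1(ii)). For sufficiently damped symmetric linear models and constant nominal funnels, no reserve is needed (Theorem 2).
- Suppose the initial error is zero and a fraction $1-\delta$ of the thrust suffices for a small position error $\varepsilon$. A filter tuned to $\delta$, with a sufficiently narrow funnel, then gives position error $O(\varepsilon/\delta)$ for polytopic force sets (Theorem 3). This order is optimal (Proposition 1).
- If disturbances can overload the thrusters, every force set that is not a polytope rules out a constant factor, already for station keeping from rest (Theorem 4). This extends Rote's Euclidean obstruction to all such sets and to vehicle dynamics.
- On a coupled two-channel plant, the law of [1] can reach an error that does not shrink with the nominal funnel, although exact tracking is possible strictly inside the input limits (Proposition 2).

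Section II formulates the problem. Section III gives the design, its analysis, and the lower bounds. Section IV compares the design with [1], and Section V concludes.

## II. PROBLEM FORMULATION

### A. System Dynamics

Consider the vehicle
$$
M(\eta)\ddot\eta+N(\eta,\dot\eta)=B(\eta)u+d(t),\qquad u(t)\in U, \tag{1}
$$
with $\eta\in\mathbb R^m$ and a fixed initial state. The vector $N$ contains the Coriolis, drag, and restoring forces, and $d$ is a disturbance. The matrix $B$ maps body-fixed forces to generalized forces. Norms are Euclidean, and $\|z\|_Q^2:=z^TQz$.

**Assumption 1.** $M$ and $B$ are continuously differentiable and $N$ is locally Lipschitz. For every $\eta$, $M(\eta)$ is symmetric positive definite and $B(\eta)$ is invertible.

**Assumption 2.** $U$ is compact and convex. It contains the ball of radius $\underline u>0$ about the origin and lies in the ball of radius $\bar u$. The disturbance is measurable and $\|d(t)\|\le\bar d$.

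**Assumption 3.** On each bounded time interval, the motions of (1) are bounded uniformly over all admissible $u$ and $d$.

**Assumption 4.** The signals $\eta,\dot\eta$ are measured, and $B$ and $U$ are known.

We write $\operatorname{sat}(\tau)$ for the point of $U$ nearest to $\tau$.

**Remark 1.** For $B=I$ and a box $U$, this is the componentwise saturation of [1]. Finitely many fixed thrusters with individual limits give a polytope $U$, and $\operatorname{sat}$ is then least-squares allocation. Assumption 3 follows from the kinetic energy balance when the inertia is uniformly positive definite, the drag is dissipative, and $B$ and the restoring forces are bounded. Assumption 1 is the usual condition on the inertia [17]. It is stronger than that of [1], which allows nonsymmetric, velocity-dependent inertia.

### B. Control Problem

Let $e:=\eta-\eta_d$, and define the filtered error
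$$
s:=\dot e+\phi(e). \tag{2}
$$
We use $\phi(e)=\alpha e$ with $\alpha>0$, except in Theorem 3. Fix $\alpha_0\in[0,\alpha)$. A *mission* consists of a $C^2$ reference $\eta_d$, a disturbance $d$, and a positive $C^1$ nominal performance function $\psi$ with
$$
\psi(0)>\|s(0)\|,\qquad |\dot\psi|\le\alpha_0\psi .
$$

A *competitor* is any motion $\eta^*$ of (1) with the same initial state and disturbance, generated by a measurable input $u^*(t)\in U$. Its errors are $e^*$ and $s^*$. It has *reserve* $\delta(t)\in[0,1]$ if $u^*(t)\in(1-\delta(t))U$. Every competitor has reserve $0$.

The *unavoidable widening* of a mission on $[0,t_f]$ is
$$
\lambda^*(t_f):=\inf_{u^*}\ \max\Big\{1,\ \max_{0\le t\le t_f}\frac{\|s^*(t)\|}{\psi(t)}\Big\}. \tag{3}
$$
The infimum includes inputs chosen with full knowledge of the model and the future. Our objective is to keep $s$ in a funnel of width at most $C\lambda^*\psi$, with $C$ independent of the mission, without using $M$, $N$, or $\bar d$.

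For the lower bounds, a *causal controller* is any rule whose input on $[0,t)$ depends on the disturbance only through its values on $[0,t)$. It may use the model, $\psi$, and the entire reference.

## III. MAIN RESULTS

### A. Control Design

Choose arbitrary constants $k,\beta,\ell>0$.

*Step 1:* Generate the funnel $\rho$ from a scalar multiplier $\mu$:
$$
\rho=\mu\psi,\qquad \dot\mu=-\beta(\mu-1)+\ell\|\tau-\operatorname{sat}(\tau)\|,\qquad \mu(0)=1. \tag{4}
$$

*Step 2:* Form the normalized error $\xi:=s/\rho$.

*Step 3:* Apply
$$
\tau=-k\mu\,\frac{B^T(\eta)\,\xi}{1-\|\xi\|^2},\qquad u=\operatorname{sat}(\tau). \tag{5}
$$

**Remark 2.** Equation (4) applies the mismatch law of [1], [9] to a multiplier. Before the first saturation, $\mu=1$ and (5) is conventional PPC. The factor $\mu$ in (5) gives
$$
\tau=-gB^Ts,\qquad g:=\frac{k}{\psi(1-\|\xi\|^2)}\ge\frac k\psi . \tag{6}
$$
Thus the gain keeps a lower bound when the funnel widens. The funnel controller of [7] likewise multiplies the unnormalized error. Here the lower bound scales with the nominal accuracy.

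### B. Stability and Performance Analysis

The *design data* are the plant, its initial state, $U$, $\bar d$, and the constants $\alpha,\alpha_0,k,\beta,\ell$. In the proofs, $c$ denotes a positive constant that may change from line to line. It depends only on the quantities allowed in the statement being proved.

**Theorem 1.** Let Assumptions 1–4 hold and let $U$ be a polytope. For every mission, the closed loop (1), (4), (5) has a unique solution on $[0,\infty)$, and $\|s(t)\|<\mu(t)\psi(t)$.

*(i) Arbitrary missions:* For each $t_f>0$ there is $C$, depending only on $t_f$ and the design data, such that every mission satisfies
$$
\lambda^*(t_f)\ \le\ \max_{0\le t\le t_f}\mu(t)\ \le\ C\lambda^*(t_f). \tag{7}
$$

*(ii) Infinite horizon:* For each ball $\mathcal X_0\subset\mathbb R^{2m}$ there are $C$ and $C_1$, depending only on $\mathcal X_0$ and the design data, with the following property. Let $\lambda\ge1$. Suppose that the state of some competitor stays in $\mathcal X_0$ and that
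$$
\|s^*(t)\|\le\lambda\psi(t),\qquad \delta(t)\ge C_1\lambda\psi(t)\qquad\text{for all }t\ge0 .
$$
Then $\eta,\dot\eta$ are bounded and $\mu(t)\le C\lambda$ for all $t\ge0$.

The proof uses four lemmas. They hold for any Lipschitz filter $\phi$. The first reduces a bound on the funnel to a bound on the error.

**Lemma 1.** The closed loop has a unique global solution, with $\mu\ge1$ and $\|\xi\|<1$. If $\|s\|\le b\psi$ and $\|B(\eta)\|\le\bar B$ on $[0,t_1)$, where $b\ge1$, then $\mu\le(2+2\ell k\bar B/\beta)\,b$ there.

*Proof:* On the set $\{\mu>0,\ \|\xi\|<1\}$, the vector field is locally Lipschitz in the state and measurable in time. Hence there is a unique maximal solution on some $[0,t_{\max})$. By (4), $\mu\ge1$.

Suppose $\|s\|\le b\psi$ and $\mu\ge2b$. Then $\|\xi\|\le1/2$. Since $0\in U$,
$$
\|\tau-\operatorname{sat}(\tau)\|\le\|\tau\|\le2k\bar Bb .
$$
Thus $\dot\mu<0$ above the stated level, which proves the bound.

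Suppose $t_{\max}<\infty$. By Assumption 3, the plant state, $s/\psi$, and $\frac{d}{dt}(s/\psi)$ are bounded. By the previous paragraph, so is $\mu$. For $\xi\ne0$,
$$
\mu\tfrac{d}{dt}\|\xi\|\le\big\|\tfrac{d}{dt}(s/\psi)\big\|-\dot\mu\|\xi\|,\qquad \dot\mu\ge-\beta\mu+\ell(\|\tau\|-\bar u).
$$
Since $B$ is invertible, $\|\tau\|\to\infty$ as $\|\xi\|\to1$. So $\|\xi\|$ decreases whenever it is close enough to $1$. The solution therefore stays in a compact subset of its domain, contradicting maximality. ∎

The second lemma constructs the Lyapunov function. Its active projection lies either exactly in, or far from, each of finitely many given subspaces.

**Lemma 2.** Let $E_j$ be finitely many subspaces of $\mathbb R^n$, and let $\mathcal L$ consist of $\mathbb R^n$ and all their intersections. Fix $\Gamma\ge1$ and $0<\underline q\le\bar q$. There are weights $\omega_L\in[1,2]$ and a constant $\vartheta>0$ such that the following holds for every symmetric $Q$ with $\underline qI\preceq Q\preceq\bar qI$.

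Let $z_L$ be the $Q$-orthogonal projection of $z$ onto $L$, and put
$$
V_Q(z):=\max_{L\in\mathcal L}\omega_L\|z_L\|_Q .
$$
Then $\|z\|_Q\le V_Q(z)\le2\|z\|_Q$. If $L$ attains the maximum and $v=z_L$, then for every $j$,
$$
v\in E_j\quad\text{or}\quad \operatorname{dist}(v,E_j)\ge\Gamma\|z-v\|+\vartheta V_Q(z). \tag{8}
$$

*Proof:* On $L$, the seminorms $\operatorname{dist}(\cdot,E_j)$ and $\operatorname{dist}(\cdot,L\cap E_j)$ have the same kernel. There are finitely many pairs $(L,j)$, so some $\gamma\in(0,1]$ satisfies
$$
\operatorname{dist}(v,E_j)\ge\gamma\operatorname{dist}(v,L\cap E_j)\qquad\text{for all }L,\ j,\text{ and }v\in L .
$$
Set
$$
\theta:=\frac{\gamma}{4\Gamma}\sqrt{\underline q/\bar q},\qquad \sigma_0:=0,\qquad \sigma_i:=\theta^{\,n+1-i}\quad(1\le i\le n).
$$
Give a subspace of codimension $i$ the weight $(1-\sigma_i^2)^{-1/2}$. The bounds on $V_Q$ follow at once.

By homogeneity, assume $V_Q(z)=1$. Let the maximizing $L$ have codimension $i$. Then $\|z\|_Q\le1$ and $\|v\|_Q^2=1-\sigma_i^2$, so $\|z-v\|_Q\le\sigma_i$.

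Suppose $v\notin E_j$. Then $L':=L\cap E_j$ has codimension at least $i+1$, so $\|z_{L'}\|_Q^2\le1-\sigma_{i+1}^2$. The point $z_{L'}$ is also the projection of $v$ onto $L'$. Hence
$$
\|v-z_{L'}\|_Q^2\ge\sigma_{i+1}^2-\sigma_i^2\ge\sigma_{i+1}^2/4 .
$$
It follows that
$$
\operatorname{dist}(v,E_j)\ge\frac{\gamma\sigma_{i+1}}{2\sqrt{\bar q}},\qquad
\Gamma\|z-v\|\le\frac{\Gamma\theta\sigma_{i+1}}{\sqrt{\underline q}}=\frac{\gamma\sigma_{i+1}}{4\sqrt{\bar q}} .
$$
This gives (8) with $\vartheta:=\gamma\theta^n/(4\sqrt{\bar q})$. ∎

For a polytope $U$, let $b_j$ be unit vectors along its edges. The third lemma identifies directions in which no competitor can push harder than the controller.

**Lemma 3.** Let $u=\operatorname{sat}(-gy)$ with $g>0$. Suppose that for every $j$, either $b_j^Tv=0$ or $|b_j^Tv|>\|v-y\|+\bar u/g$. Then
$$
v^T(u-u^*)\le-\delta\underline u\|v\|\qquad\text{for all }\delta\in[0,1],\ u^*\in(1-\delta)U .
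$$

*Proof:* The nearest-point property gives $(gy+u)^T(w-u)\ge0$ for all $w\in U$. Thus $u$ minimizes $\hat y^Tw$ on $U$, where $\hat y:=y+u/g$. It is therefore a convex combination of minimizing vertices.

Let $w$ be one of these vertices and $w'$ an adjacent vertex, so that $\hat y^T(w'-w)\ge0$. By hypothesis, each $b_j^Tv$ is zero or has the same strict sign as $b_j^T\hat y$. Hence $v^T(w'-w)\ge0$. This holds for all edges at $w$, so $w$ minimizes $v^T(\cdot)$ on $U$, and so does $u$.

Consequently $v^Tu\le-\underline u\|v\|$ and $v^Tu^*\ge(1-\delta)v^Tu$. Therefore $v^T(u-u^*)\le\delta v^Tu\le-\delta\underline u\|v\|$. ∎

**Lemma 4.** Let $U$ be a polytope. Consider an interval on which the states of the closed loop and of a competitor with reserve $\delta$ lie in a closed ball $\mathcal X$. For a Lipschitz map $f$, put
$$
x:=\eta-\eta^*,\qquad \zeta:=\dot x+f(x).
$$
There is a locally Lipschitz function $V(t)$, with $c^{-1}\|\zeta\|\le V\le c\|\zeta\|$, such that
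$$
\dot V\le-c_1\delta+c_2\Big(V+\|x\|+\|\dot x\|+\big\|\tfrac{d}{dt}f(x)\big\|\Big) \tag{9}
$$
at almost every time at which
$$
V>c_0\big(\|s-\zeta\|+\psi\big). \tag{10}
$$
The positive constants depend only on $\mathcal X$, the plant, $U$, $\bar d$, and $k$.

*Proof:* Put $z:=B^T(\eta)\zeta$ and $Q:=(B^TM^{-1}B)^{-1}(\eta)$. The map $(\eta,\dot\eta)\mapsto M^{-1}(Bu^*+d-N)$ is Lipschitz on $\mathcal X$, uniformly in $u^*$ and $d$. Subtracting the two copies of (1) therefore gives
$$
\dot z=Q^{-1}(u-u^*)+h,\qquad
\|h\|\le c\Big(\|\zeta\|+\|x\|+\|\dot x\|+\big\|\tfrac d{dt}f(x)\big\|\Big).
$$
On $\mathcal X$, the matrix $Q$ is uniformly positive definite, and $Q$ and $\dot Q$ are bounded. Apply Lemma 2 with $E_j=b_j^\perp$ and $\Gamma=1$, and set $V:=V_Q(z)$.

Almost everywhere, $\dot V$ equals the derivative of any maximizing term $\omega_L\|z_L\|_Q$. Since $\|z_L\|_Q^2=\max_{v\in L}(2v^TQz-v^TQv)$, differentiation at the maximizer $v=z_L$ gives
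$$
\tfrac d{dt}\|z_L\|_Q^2=2v^T(u-u^*)+2v^TQh+v^T\dot Q(2z-v). \tag{11}
$$

Let $y:=B^Ts$. By (6),
$$
\|v-y\|+\bar u/g\le\|v-z\|+\|B\|\,\|s-\zeta\|+\bar u\psi/k .
$$
For $c_0$ large enough, (10) makes the right side smaller than $\|v-z\|+\vartheta V$. Since $\operatorname{dist}(v,E_j)=|b_j^Tv|$, property (8) verifies the hypothesis of Lemma 3. Hence $v^T(u-u^*)\le-\delta\underline u\|v\|$. Multiplying (11) by $\omega_L/(2\|v\|_Q)$ gives (9). ∎

*Proof of Theorem 1:* Existence and the funnel bound follow from Lemma 1. The closed loop is itself a competitor, which gives the left inequality in (7).

We first derive an estimate valid on any interval $[0,t_1]$ on which both motions lie in a given ball $\mathcal X$. Use Lemma 4 with $f(x)=\alpha x$, so that $s-\zeta=s^*$. Let $r$ be a positive $C^1$ function with
$$
r\ge\|s^*\|+\psi,\qquad \dot r\ge-\alpha_0r,\qquad \dot r\ge\Lambda r-\delta/\Lambda, \tag{12}
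$$
where $\Lambda$ is chosen below.

Initially $x=0$ and $V=0$. As long as $V\le2c_0r$, the equation $\dot x=-\alpha x+\zeta$ gives
$$
\|x(t)\|\le c\,r(t)\int_0^te^{-(\alpha-\alpha_0)(t-t')}dt'\le c\,r(t),\qquad \|\dot x(t)\|\le c\,r(t).
$$
By (9), there is then a constant $c_3$ such that $\dot V\le c_3r-c_1\delta$ almost everywhere on $\{V>c_0r\}$. Take $\Lambda:=\max\{c_3/c_0,\ c_0/c_1\}$. By (12), the function $V-c_0r$ is nonincreasing wherever it is positive. It starts negative, so $V\le c_0r$ and the level $2c_0r$ is never reached. Thus (12) implies
$$
\|s\|+\|x\|+\|\dot x\|\le c_4r . \tag{13}
$$

(i) By Assumption 3, one ball $\mathcal X$ contains all motions on $[0,t_f]$. Given $\lambda>\lambda^*(t_f)$, choose a competitor with $\|s^*\|\le\lambda\psi$. The function $r=2\lambda\psi e^{(\Lambda+\alpha_0)t}$ satisfies (12) with $\delta=0$. By (13), $\|s\|\le c\lambda\psi$ on $[0,t_f]$. Lemma 1 gives $\mu\le C\lambda$. Now let $\lambda\downarrow\lambda^*(t_f)$.

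(ii) Let $\mathcal X$ be the closed unit neighborhood of $\mathcal X_0$, and choose
$$
C_1>\max\{2\Lambda(\Lambda+\alpha_0),\ 2c_4\}.
$$
Then $r=2\lambda\psi$ satisfies (12). Moreover, $c_4r\le2c_4\delta/C_1<1$. By (13), the closed loop never reaches the boundary of $\mathcal X$. So (13) holds for all time, and Lemma 1 completes the proof. ∎

**Remark 3.** The content of (7) is its uniformity as the nominal funnel becomes narrow. It also shows that the peak of $\mu$ measures the unavoidable widening up to a constant factor. The constants are not optimized. Those obtained here grow at least exponentially with $m$ and, in part (i), with $t_f$.

For the linear low-speed model used in station keeping [17], damping removes both the dependence on the horizon and the need for a reserve.

**Theorem 2.** Let $U$ be a polytope satisfying Assumption 2, and let $\psi$ be constant. Let the plant be
$$
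M\ddot\eta+D\dot\eta+K\eta=u+d,
$$
with constant symmetric matrices $M\succ0$, $K\succeq0$, and $D\succ\alpha M$. Then (7) holds for all $t_f>0$ and all such missions, with one constant $C$ that depends only on $M,D,K,U,\alpha,k,\beta,\ell$.

*Proof:* Take a competitor with $\|s^*\|\le\lambda\psi$ on $[0,t_f]$, where $\lambda\ge1$. Put
$$
x:=\eta-\eta^*,\qquad z:=\dot x+\alpha x=s-s^*,\qquad X:=(x,z).
$$
Let $D_\alpha:=D-\alpha M$ and $Q:=\operatorname{diag}(K+\alpha D_\alpha,\ M)\succ0$. Then
$$
Q\dot X=FX+\begin{bmatrix}0\\u-u^*\end{bmatrix},\qquad
F:=\begin{bmatrix}-\alpha(K+\alpha D_\alpha)&K+\alpha D_\alpha\\ \alpha D_\alpha-K&-D_\alpha\end{bmatrix},
$$
and
$$
X^TFX=-\alpha x^TKx-(z-\alpha x)^TD_\alpha(z-\alpha x).
$$
This form vanishes exactly on $E_0:=\{(x,\alpha x):Kx=0\}$. Both $F$ and $F^T$ vanish on $E_0$. Hence there is $\nu>0$ such that every $Y$, with $\varrho:=\operatorname{dist}(Y,E_0)$, satisfies
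$$
Y^TFX=Y^TFY+(F^TY)^T(X-Y)\le-\nu\varrho^2+\|F\|\,\varrho\,\|X-Y\|. \tag{14}
$$

Apply Lemma 2 in $\mathbb R^{2m}$ to $E_0$ and the hyperplanes $\{b_j^Tz=0\}$, with $\Gamma:=\max\{1,\|F\|/\nu\}$. Let $V:=V_Q(X)$, and let $Y=X_L$ be a maximizing projection with second block $v$. Then
$$
\tfrac12\tfrac d{dt}\|X_L\|_Q^2=Y^TFX+v^T(u-u^*).
$$
By (8), either $\varrho=0$ or $\varrho\ge\Gamma\|X-Y\|$. In both cases (14) gives $Y^TFX\le0$.

Also by (8), each $|b_j^Tv|$ is zero or at least $\|z-v\|+\vartheta V$. Lemma 3, with $y=s$, therefore gives $v^T(u-u^*)\le0$ whenever $\vartheta V>(\lambda+\bar u/k)\psi$. Since $V(0)=0$, this level is never exceeded. Hence $\|s\|\le c\lambda\psi$. Apply Lemma 1 and let $\lambda\downarrow\lambda^*(t_f)$. ∎

We next compare position errors directly. For $a,r>0$, define
$$
\phi_r(e):=\frac{a\,e}{\sqrt{r^2+a\|e\|}} .
$$
The norm of $\phi_r(e)$ increases with $\|e\|$. Differentiating in $e$ and in $r$ gives
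$$
\|\phi_r(e)-\phi_r(e')\|\le\frac ar\|e-e'\|,\qquad \|\phi_r(e)-\phi_{r'}(e)\|\le|r-r'| . \tag{15}
$$

**Theorem 3.** Let Assumptions 1–4 hold and let $U$ be a polytope. Let $\psi$ be constant, let $e(0)=\dot e(0)=0$, and let $\eta_d,\dot\eta_d,\ddot\eta_d$ be bounded by $\bar\eta$. Use (4), (5) with $\phi=\phi_\psi$ in (2).

There are $c_*\in(0,1]$ and $C$, depending only on $\bar\eta$ and the design data, with the following property. Suppose that a competitor with constant reserve $\delta$ has $\sup_{t\ge0}\|e^*\|\le\varepsilon$, where $\varepsilon>0$ and
$$
\sqrt\varepsilon+\psi\le a\le c_*\delta .
$$
Then
$$
\sup_{t\ge0}\|e(t)\|\le C\,\frac{\varepsilon+\psi^2}{a}. \tag{16}
$$
In particular, $a=c_*\delta$ gives the order $(\varepsilon+\psi^2)/\delta$ without knowledge of $\varepsilon$.

*Proof:* Put $r:=\sqrt\varepsilon+\psi$, so that $r\le a\le c_*$. Let $\mathcal X$ be a ball containing all states with $\|e\|\le2$ and $\|\dot e\|\le2$. On $\mathcal X$ we have $\|\ddot e^*\|\le A$ for a constant $A$.

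Let $w:=3\sqrt{A\varepsilon}$, which is at most $1/2$ for small $c_*$. Suppose $\|\dot e^*\|=w$ at some time. During the next $w/A$ time units, $\|\dot e^*\|\le2w$ and $e^*$ moves by at least $w^2/(2A)>2\varepsilon$. This is impossible. Since $\dot e^*(0)=0$, we conclude that $\|\dot e^*\|<w\le cr$ for all time.

Use Lemma 4 with $f=\phi_r$. By (15),
$$
\|s-\zeta\|=\|\dot e^*+\phi_\psi(e)-\phi_r(x)\|\le cr+r+a\varepsilon/r\le cr .
$$
So there is a constant $c_5$ such that (10) holds whenever $V>c_5r$.

Consider the initial interval on which $V\le2c_5r$ and the closed loop lies in $\mathcal X$. There, $\dot x=-\phi_r(x)+\zeta$ with $\|\zeta\|\le c_6r$. The norm $\|x\|$ starts at zero and decreases whenever $\|\phi_r(x)\|>c_6r$. Hence $\|\phi_r(x)\|\le c_6r$. This yields
$$
\|x\|\le(c_6^2+c_6)\frac{r^2}a,\qquad \|\dot x\|\le2c_6r,\qquad \big\|\tfrac d{dt}\phi_r(x)\big\|\le2c_6a .
$$
Since $r\le a$, inequality (9) becomes $\dot V\le-c_1\delta+ca$ on $\{V>c_5r\}$.

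For small $c_*$, the right side is negative, and also $\|x\|<1$ and $\|\dot x\|<1$. Thus $V\le c_5r$ and the state stays in the interior of $\mathcal X$. The interval is therefore $[0,\infty)$. Finally, $\|e\|\le\varepsilon+\|x\|$ gives (16). ∎

### C. Limits of Causal Control

The next theorem shows that the polytope hypothesis is necessary, even for controllers that know the model and measure the disturbance.

**Theorem 4.** Let Assumptions 1–3 hold. Let the vehicle start at rest at $\eta_0$, let $\eta_d\equiv\eta_0$, and suppose
$$
\bar d>\max_{w\in U}\|N(\eta_0,0)-B(\eta_0)w\| . \tag{17}
$$
Fix $t_f>0$ and $C\ge1$. Suppose that a causal controller achieves $\|s\|\le C\psi$ on $[0,t_f]$ for every constant $\psi$ and every disturbance with $\lambda^*(t_f)=1$. Then $U$ is a polytope with at most $(4\kappa C+5)^m$ facets, where $\kappa$ is the condition number of $S:=B(\eta_0)^{-1}M(\eta_0)$.

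*Proof:* Call a boundary point of $U$ smooth if it has a unique outer unit normal. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points [18, Theorem 18.8]. It therefore suffices to bound the number of normals at such points.

Put $R:=2\kappa C+2$. Suppose there are smooth points $q_1,\dots,q_J$ with distinct normals $n_1,\dots,n_J$, where $J>(2R+1)^m$. For $i\ne j$, let $x_{ij}:=(n_j-n_i)/\|n_j-n_i\|$. Then
$$
n_j^Tx_{ij}=-n_i^Tx_{ij}=\tfrac12\|n_j-n_i\|>0 .
$$
By smoothness, $q_i+x_{ij}/T\in U$ for all $i\ne j$ once $T$ is large. Fix such a $T$, large enough that the bound in (17) also holds for all $w$ within distance $1/T$ of $U$.

*An auxiliary game.* The position is a vector $y\in\mathbb R^m$, initially $0$. Each round has three moves:

1. The adversary chooses $p\in U$.
2. The controller chooses $u\in U$.
3. The adversary chooses $p'\in U$ with $\|p'-p\|\le1/T$, and $y$ becomes $y+T(p'-u)$.

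We claim that the adversary can force $\|y\|>R$ within a fixed number of rounds.

Let $Y_0$ be the closed ball of radius $R$. Let $Y_{l+1}$ be the set of $y\in Y_0$ for which every $p$ admits a $u$ such that $y+T(p'-u)\in Y_l$ for all allowed $p'$. These sets are compact and nested. From a point outside $Y_l$, the adversary can force an exit from $Y_0$ within $l$ rounds. So the claim holds if some $Y_l$ is empty.

Otherwise $Y:=\bigcap_lY_l$ is nonempty and compact. By compactness of $U$, every $y\in Y$ and $p\in U$ admit a $u$ such that $y+T(p'-u)\in Y$ for all allowed $p'$.

Apply this with $p=q_i$ and with $y$ a maximizer of $n_i^T(\cdot)$ on $Y$. Put $y^i:=y+T(q_i-u)$. The choice $p'=q_i$ shows that $y^i\in Y$. Since $n_i^T(q_i-u)\ge0$, the point $y^i$ is also a maximizer. The choice $p'=q_i+x_{ij}/T$ shows that $y^i+x_{ij}\in Y$. Hence
$$
n_j^T(y^j-y^i)\ge\tfrac12\|n_j-n_i\| .
$$
Adding the inequality with $i$ and $j$ exchanged gives $(n_j-n_i)^T(y^j-y^i)\ge\|n_j-n_i\|$. Thus $\|y^j-y^i\|\ge1$. Comparing volumes gives $J\le(2R+1)^m$, a contradiction. This proves the claim.

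*Transfer to the vehicle.* Let $\epsilon>0$ be small and set $\psi:=2\|S^{-1}\|\epsilon$. Use disturbances of the form $d=N(\eta_0,0)-B(\eta_0)w(t)$. The vehicle starts at rest, so $\|e\|+\|\dot e\|=O(t)$ as $t\to0$. By (1),
$$
Ss(t)=\int_0^t(u-w)\,dt'+O(t^2), \tag{18}
$$
uniformly over admissible inputs and disturbances.

Let each round last $T\epsilon$ time units, and let the adversary follow its winning strategy. During round $l$, apply
$$
w=p_l+p'_{l-1}-p_{l-1},\qquad\text{where }p_0=p_0'=0 .
$$
This disturbance is admissible by the choice of $T$. Take the controller's move $u_l\in U$ to be its mean input over the round. By causality, $u_l$ is determined before $p'_l$ is chosen, as the game requires. At the end of round $l$,
$$
\int_0^{lT\epsilon}(w-u)\,dt=\epsilon\big[y_l-T(p_l'-p_l)\big],
$$
where $y_l$ is the position in the game. The number of rounds is bounded independently of $\epsilon$. When $\|y_l\|>R$, equation (18) therefore gives, for small $\epsilon$,
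$$
\|s\|>\frac{(R-2)\epsilon}{\|S\|}=C\psi
$$
at a time before $t_f$.

Now consider the competitor that applies $u^*=p'_l$ during round $l$. The integral of $u^*-w$ is piecewise linear and equals $\epsilon T(p_l'-p_l)$ at the end of round $l$. Its norm is thus at most $\epsilon$ throughout. By (18), $\|s^*\|\le\psi$ during the game.

After the game, set $u^*=0$ and define $d$ from (1) so that $s^*$ stays constant. Then $e^*,\dot e^*,\ddot e^*$ are $O(\epsilon)$. Hence $d=N(\eta_0,0)+O(\epsilon)$, which is admissible by (17). The resulting mission has $\lambda^*(t_f)=1$, contradicting the hypothesis. ∎

In the setting of Theorem 4, Theorems 1 and 4 give an exact characterization: *a causal controller can stay within a constant factor of the unavoidable widening if and only if $U$ is a polytope, and in that case it needs no model of the dynamics.*

The reserve in Theorem 1(ii) and the factor $1/\delta$ in Theorem 3 are also of the right order.

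**Proposition 1.** Let $\ddot\eta=u+d$ with $U=[-1,1]$, $\bar d=3/2$, $\eta_d\equiv0$, and zero initial state. Let $h>0$ and $\delta\in(0,1/4]$. For every causal controller there are a disturbance and a competitor with reserve $\delta$ such that
$$
|e^*|\le\tfrac34h^2,\qquad|\dot e^*|\le\tfrac34h,\qquad \sup_{t\ge0}|e|\ge\frac{h^2}{16\delta}.
$$

*Proof:* Set $d=0$ on $[0,h)$, and choose $\sigma=\pm1$ with $\sigma\dot e(h)\ge0$. Set $d=3\sigma/2$ on $[h,2h)$ and $d=\sigma(1-\delta)$ afterwards. Then $\sigma\dot e(2h)\ge h/2$, and $\sigma\ddot e\ge-\delta$ after time $2h$. So $e$ subsequently travels at least $h^2/(8\delta)$, which gives the lower bound.

The competitor applies $u^*=-3\sigma/4$ on $[0,2h)$. It comes to rest at $-3\sigma h^2/4$ at time $2h$, and then applies $u^*=-d$. ∎

Take $\psi\equiv h$ with $h$ small. The lower bound on $|e|$ then matches (16) with $a=c_*\delta$, up to a constant. For the linear filter and $\alpha h\le1/3$, we have $|s^*|\le\psi$, while
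$$
\frac{\sup|s|}{\psi}\ge\frac{\alpha\sup|e|}{\psi}\ge\frac{\alpha\psi}{16\delta}.
$$
A factor that is uniform in time therefore requires, for this plant, a reserve of order at least $\psi$.

## IV. COMPARISON WITH DIRECT MISMATCH ADAPTATION

The comparison in this section is analytical. With equal parameters in two channels, the law of [1] is
$$
\tau_i=-k\mathcal T(s_i/\rho_i),\qquad
\dot\rho_i=-\beta(\rho_i-\rho_\infty)+\ell|\tau_i-u_i|,\qquad \rho_i(0)=\rho_0, \tag{19}
$$
with $u=\operatorname{sat}(\tau)$. Here $\mathcal T:(-1,1)\to\mathbb R$ is an odd, increasing $C^1$ bijection. A wider funnel lowers the gain in (19). Through the inertial coupling, the two channels can then widen each other's funnels in turn.

**Proposition 2.** Consider $M\ddot\eta=u+d$ with
$$
M=\begin{bmatrix}1&\varsigma\\ \varsigma&1\end{bmatrix},\qquad 0<\varsigma<1,\qquad U=[-1,1]^2,
$$
zero initial state, and $\eta_d\equiv0$. For any $\alpha,k,\beta,\ell>0$ and any $\mathcal T$, there are $\delta,\bar c>0$ with the following property. For all $0<\rho_\infty<\rho_0$, some continuous disturbance with values in $(1-\delta)U$ makes the law (19) reach $\|s\|\ge\bar c$ within one time unit.

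*Proof:* We prescribe $s(t)$, compute $e$, $\rho_i$, and $u$ from (2) and (19), and define
$$
d:=M\dot s-u-\alpha M\dot e .
$$
By uniqueness of solutions, the prescribed motion is the closed-loop response to this $d$.

Let $\theta:=\mathcal T^{-1}(1/k)$ be the normalized error at which saturation begins. Fix $h>0$ with
$$
4h<\theta,\qquad \theta+2h<1,\qquad 8h/\varsigma\le\mathcal T^{-1}\big(1/(2k)\big).
$$
Put $P_1:=(\theta-h,0)$ and $P_2:=(\theta+h,-4h/\varsigma)$.

In a *cycle of size* $\varrho$, the error $s$ runs through the triangle $0\to\varrho P_1\to\varrho P_2\to0$. It then runs through the same triangle with the coordinates exchanged. Each side is traversed at constant speed in time $J\varrho$, so $\dot s$ does not depend on $\varrho$. Put $\chi:=\frac12\big(1-k\mathcal T(\theta-h/2)\big)>0$, and fix $J$ so large that $\|M\dot s\|\le\min\{\chi,1/4\}$. All cycles will have size at most $\varrho_*$, a small constant independent of $\rho_0$ and $\rho_\infty$.

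*Admissibility.* Suppose $\rho_1,\rho_2\ge\varrho$ at the start of a cycle. Then $\rho_i\ge e^{-6\beta J\varrho}\varrho$ throughout it. For small $\varrho_*$, on the first triangle,
$$
0\le s_1/\rho_1\le\theta+2h,\qquad |s_2|/\rho_2\le8h/\varsigma .
$$
So (19) is well defined, $-u_1\in[0,1]$, and $|u_2|\le1/2$.

On the first side, $s_1/\rho_1\le\theta-h/2$, which gives $-u_1\le1-2\chi$. On the other two sides, $(M\dot s)_1\le-h/J$, because $(MP_1)_1=\theta-h$ and $(MP_2)_1=\theta-3h$. Therefore
$$
M\dot s-u\in(1-2\delta)U,\qquad 2\delta:=\min\{\chi,\ 1/4,\ h/J\}.
$$
The second triangle is symmetric. Also $\|\dot e\|\le2\sup\|s\|\le4\varrho_*$. Hence $d\in(1-\delta)U$ for small $\varrho_*$.

*Growth.* On the last quarter of the second side, which lasts $J\varrho/4$, we have $s_1\ge(\theta+h/2)\varrho$. Define $g_1,g_2>0$ by
$$
1+g_1:=\frac{\theta+h/2}{\theta+h/4},\qquad g_2:=k\mathcal T(\theta+h/4)-1 .
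$$
Either $\rho_1\ge(1+g_1)\varrho$ somewhere on this quarter, or $|\tau_1-u_1|\ge g_2$ on all of it. Let $g_3:=\min\{g_1,\ \ell Jg_2/4\}$. In both cases, (19) shows that at the end of the cycle
$$
\rho_1\ge e^{-6\beta J\varrho}(1+g_3)\varrho\ge q\varrho,\qquad q:=1+g_3/2,
$$
provided $\varrho_*$ is small. The second triangle gives the same bound for $\rho_2$. A cycle of size $q\varrho$ can therefore follow.

Choose $n$ with $\varrho_*q^{-n}\le\rho_0$, and run cycles of sizes $\varrho_*q^{-n},\dots,\varrho_*$. Their total duration is at most $6J\varrho_*q/(q-1)$, which is less than $1$ for small $\varrho_*$. In the last cycle, $\|s\|$ exceeds $\bar c:=\theta\varrho_*$.

Finally, extend $d$ by zero and mollify it. Its values remain in $(1-\delta)U$. By continuous dependence on $d\in L^1$, the strict inequality $\max\|s\|>\bar c$ persists. ∎

For these disturbances, the input $u^*=-d$ gives $e^*\equiv0$ with reserve $\delta$. No widening is necessary, yet the error under (19) does not shrink with the nominal funnel. Under (4), (5), Theorem 1 gives $\|s\|\le C\psi$ on $[0,1]$ for the same disturbances. Proposition 2 is consistent with the theorem of [1]. It shows that a bound linear in the mismatch need not reflect the achievable performance.

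## V. CONCLUSION

For fully actuated vehicles with symmetric inertia and polytopic force limits, one adaptive scalar keeps the funnel within a constant factor of the best achievable one on every finite horizon. The factor is uniform in time under a proportional reserve, and without reserve for sufficiently damped symmetric linear models with a constant nominal funnel. When disturbances can overload the thrusters, polytopes are the only convex force sets that allow such a guarantee in station keeping. The results are theoretical. Sharp constants, nonsymmetric inertia, and experimental evaluation are not addressed.
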